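# Adaptive Observer of Nonlinear One-Sided Lipschitz Systems Using a Balanced History Stack: Bounds on Error Versus Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A history stack built from estimated states retains the state error present during recording, and this error remains in the ultimate bound of the adaptive observer. We replace that term for one-sided Lipschitz, quadratically inner-bounded systems with a compact operating region and a feasible observer LMI. A randomized rule stores $N$ input–output samples, which are replayed to shrink the projection set of the adaptive law. With high probability, the parameter error is then bounded in terms of the ambiguity of the complete record, at a tolerance set by $N$ and the disturbance bound during recording. If the record is known to be disturbance-free and determines the parameter in a Lipschitz manner, the error is of order $N^{-1/2}$ for any measurable input. It is of order $N^{-1/2-1/(m+1)}$ if the plant is also Lipschitz in its $m$ inputs. Both rates hold up to logarithms. For every $m$, we construct a plant on which no observer with finitely many bits, and no deterministic observer with continuous finite-dimensional memory, has a better worst-case exponent. The replay uses one grid search, whose cost is exponential in the state and parameter dimensions.

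## I. Introduction

Classical adaptive observers identify parameters under persistent excitation [2]. Integral concurrent learning replaces this requirement by a rank condition on stored data when the state is measured [3]. With output measurements only, convergence without persistent excitation is known for linear plants and for nonlinear plants of special structure [4], [5].

When the regressor depends on unmeasured states, the stack can be filled with estimated states [6], [7]. Taghavifar and Delgado Aguilar [1] developed this approach for the one-sided Lipschitz (OSL), quadratically inner-bounded (QIB) systems of [8]. Under excitation, gain and invariance conditions, their main theorem gives an ultimate error of order $\bar d+\bar e_s$. Here $\bar d$ bounds the disturbance and $\bar e_s$ bounds the state error during recording. The coefficient of $\bar e_s$ does not vanish as the stack grows, and exact convergence is obtained only for a residual-free stack.

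Other recent methods need further excitation, further measurements or an entire signal record. The moving horizon bound of [9] contracts once per excited horizon, so it needs recurring excitation to vanish. The general observer of [10] minimizes a cost over a continuous output record. The stored-segment method of [11] measures the full state. A fixed bank of $N$ observers [12] resolves $q$ parameters to order $N^{-1/q}$. These results do not determine the accuracy that a finite memory can retain from a finite experiment.

This paper addresses that question for the systems of [1] on compact operating regions. Its contributions are: (i) a high-probability error bound without $\bar e_s$, the rank condition or the gain condition, for an observer that also keeps the bound of [1] when the latter applies (Theorem 1); (ii) for disturbance-free, Lipschitz-identifiable records, the error exponent $1/2$ in the stack size, improved to

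$$\gamma_m\triangleq\frac12+\frac1{m+1}$$

for plants Lipschitz in the input, whatever the numbers of states and parameters (Corollary 1); and (iii) a matching worst-case lower bound for observers with finitely many bits or with deterministic continuous memory (Theorem 2). The last result shows that such observers cannot converge exactly on the whole class.

Several tools come from earlier work. Testing candidate parameters against data is set-membership estimation [13], which was used to shrink a projection set in [14]. Random sampling of a measurable right-hand side is the random Euler method [15]. Our selection rule is a variant of online thinning [16] with the linear feedback of the self-balancing walk [17]; see also [18]. The exponent $\gamma_m$ is familiar from randomized integration of Lipschitz functions [19]. The lower bound uses one-way communication [20] and the Borsuk–Ulam argument for nonlinear widths [21].

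## II. Problem Formulation

Consider

$$\dot x=f(x,u,\theta)+Dd,\qquad y=Cx,\tag{1}$$

$$f(x,u,\vartheta)\triangleq Ax+Bu+\phi(x,u)+\Phi(x,u)\vartheta,$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ with $m\ge1$, $y\in\mathbb R^p$, and $\theta\in\mathbb R^q$ is unknown. Data are recorded on a fixed interval $[0,T]$.

**Assumption 1.** The input is Borel measurable. The input and state remain in known compact sets $\mathcal U$ and $\mathcal X$, and $\theta\in\Omega_\theta\triangleq\{\vartheta:\|\vartheta\|\le\bar\theta\}$. The disturbance is measurable, with known bounds $\|d\|\le\bar d$ for all times and $\|d\|\le\bar d_T\le\bar d$ on $[0,T]$. The maps $\phi,\Phi$ are Borel. On bounded sets of states they are bounded and Lipschitz in the state, uniformly in $u\in\mathcal U$.

**Assumption 2.** There is $r_e\in(0,\infty]$ such that, for $x\in\mathcal X$, $u\in\mathcal U$ and $e=x-\hat x$ with $\|e\|\le r_e$, the increment $\Delta_\phi=\phi(x,u)-\phi(\hat x,u)$ satisfies

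$$e^\top\Delta_\phi\le\rho\|e\|^2,\qquad \|\Delta_\phi\|^2\le\alpha\|e\|^2+\beta e^\top\Delta_\phi.$$

On the same set, $\|\Phi(\hat x,u)\|\le\bar\Phi$, and $\Delta_\Phi=\Phi(x,u)-\Phi(\hat x,u)$ satisfies $\|\Delta_\Phi\|\le\ell_\Phi\|e\|$.

**Assumption 3.** There are $P\succ0$, $Y$, $a_e>0$ and $a_d,\tau_1,\tau_2,\tau_3\ge0$ with

$$\begin{bmatrix}\Xi&P+(\frac{\beta\tau_2}{2}-\tau_1)I&P&PD\\ *&-\tau_2I&0&0\\ *&*&-\tau_3I&0\\ *&*&*&-a_dI\end{bmatrix}\preceq0,\tag{2}$$

where $\Xi=PA+A^\top P-YC-C^\top Y^\top+(a_e+2\rho\tau_1+\alpha\tau_2+\ell_\Phi^2\bar\theta^2\tau_3)I$.

These are the standing assumptions of [1], with the sign and regularity conventions made explicit. A bounded $\mathcal X$ is part of the regional setting of [1]; we require it also when $r_e=\infty$. Put

$$L=P^{-1}Y,\qquad \lambda=\frac{a_e}{2\lambda_{\max}(P)},\qquad k_P=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}.$$

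**Lemma 1.** Let $r\le r_e$ and $\vartheta\in\Omega_\theta$. Let $z$ be absolutely continuous and, for almost every $t\ge t_0$ with $\|z(t)\|\le r$, satisfy

$$\dot z=f(x^*,v,\vartheta)-f(x^*-z,v,\vartheta)-LCz+b$$

for some $x^*(t)\in\mathcal X$, $v(t)\in\mathcal U$ and $\|b(t)\|\le\bar b$. If $k_P\max\{\|z(t_0)\|,\bar b/\lambda\}<r$, then

$$\|z(t)\|\le k_P\Big[\mathrm e^{-\lambda(t-t_0)}\|z(t_0)\|+\int_{t_0}^t\mathrm e^{-\lambda(t-s)}\|b(s)\|\,ds\Big].\tag{3}$$

*Proof.* As in [1, Lemma 1], evaluate the quadratic form (2) at $\operatorname{col}(z,\Delta_\phi,\Delta_\Phi\vartheta,0)$. The terms multiplied by the $\tau_j$ are nonnegative, so $2z^\top P(\dot z-b)\le-a_e\|z\|^2$. With $|z|_P^2=z^\top Pz$, this gives $\frac{d}{dt}|z|_P\le-\lambda|z|_P+|b|_P$ almost everywhere. Hence (3) holds until $\|z\|$ reaches $r$. Its right side is at most $k_P\max\{\|z(t_0)\|,\bar b/\lambda\}<r$, so that never happens. ∎

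## III. Observer and Ambiguity of the Record

We use the observer of [1],

$$\dot{\hat x}=f(\hat x,u,\hat\theta)+L(y-C\hat x).\tag{4}$$

With $\tilde\theta=\theta-\hat\theta$, its error obeys

$$\dot e=f(x,u,\theta)-f(\hat x,u,\theta)-LCe+\Phi(\hat x,u)\tilde\theta+Dd.\tag{5}$$

Replayed trajectories will use a truncated vector field. Fix a finite $r_0\in(0,r_e]$. Let $\pi$ be the Euclidean projection onto a closed ball containing the $r_0$-neighborhood of $\mathcal X$, and set

$$F(\zeta,v,\vartheta)\triangleq f(\pi\zeta,v,\vartheta)-LC\pi\zeta .$$

On $\mathbb R^n\times\mathcal U\times\Omega_\theta$, let $\ell\ge1$ be a Lipschitz constant of $F$ in each of $\zeta$ and $\vartheta$. Let $\bar v\ge1$ bound $\|F\|+\max_{x\in\mathcal X}\|LCx\|+\|D\|\bar d$. Since $\dot x=F(x,u,\theta)+Ly+Dd$, the state is $\bar v$-Lipschitz in time. We call the plant *input-Lipschitz* if $F$ is also Lipschitz in $v$, with constant $\ell_u$.

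**Definition 1.** A parameter $\vartheta\in\Omega_\theta$ is *$\eta$-consistent* if some absolutely continuous $\zeta$ satisfies, almost everywhere on $[0,T]$,

$$\|\dot\zeta-f(\pi\zeta,u,\vartheta)\|\le\eta,\qquad\|C\zeta-y\|\le\eta,\qquad\operatorname{dist}(\zeta,\mathcal X)\le\eta.\tag{6}$$

The *ambiguity* $\omega(\eta)$ is the supremum of $\|\vartheta-\theta\|$ over such parameters, or zero if there are none. The record is *Lipschitz-identifiable* if $\omega(\eta)\le\kappa\eta$ for some $\kappa$ and all $\eta\ge0$.

The ambiguity concerns the complete continuous-time record and does not involve an observer. For a disturbance-free record, $\omega(0)=0$ says exactly that the record determines $\theta$.

**Lemma 2.** Let $d=0$ on $[0,T]$.

(a) $\omega(\eta)\to\omega(0)$ as $\eta\downarrow0$.

(b) Let $\mathcal O(\xi,\vartheta)\in C([0,T];\mathbb R^p)$ be the output of $\dot\zeta=f(\pi\zeta,u,\vartheta)$, $\zeta(0)=\xi$. Suppose $(x(0),\theta)$ is the only point of $\mathcal X\times\Omega_\theta$ with output $y$, and $\mathcal O$ has an injective derivative there, that is, a positive definite sensitivity Gramian. Then the record is Lipschitz-identifiable.

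*Proof.* (a) The function $\omega$ is nondecreasing. Take $\eta_k\downarrow0$ and $\eta_k$-consistent $\vartheta_k$ that attain $\omega(\eta_k)$ within $1/k$. The corresponding curves are uniformly bounded and uniformly Lipschitz. Along a subsequence the curves converge uniformly and the parameters converge. Dominated convergence in the integrated form of (6) shows that the limit parameter is $0$-consistent.

(b) We have $\|(\xi,\vartheta)-(x(0),\theta)\|\le c\|\mathcal O(\xi,\vartheta)-y\|_\infty$ on $\mathcal X\times\Omega_\theta$ for some $c$. This follows from the derivative near $(x(0),\theta)$ and from compactness elsewhere. Given (6), choose $\xi\in\mathcal X$ nearest to $\zeta(0)$. Grönwall's inequality gives $\|\mathcal O(\xi,\vartheta)-y\|_\infty\le c'\eta$. ∎

**Remark 1.** Excitation of $C\Phi$, which is what [1] tests, neither implies nor follows from identifiability. Take $y=x_1$. The plant $\dot x_1=-x_1+x_2+\theta$, $\dot x_2=-x_2-\theta$ has $C\Phi=1$, but its output is unchanged by the shift $(x_2,\theta)\mapsto(x_2-a,\theta+a)$. The plant $\dot x_1=-x_1+x_2$, $\dot x_2=-x_2+\theta$ has $C\Phi=0$, but is observable with $\theta$ as an additional state.

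## IV. Balanced History Stack and Adaptive Law

Fix $N\ge2^{m+1}$ and $\delta\in(0,1)$. Define

$$\Delta=\frac TN,\qquad J=\Big\lfloor\frac{\log_2N}{m+1}\Big\rfloor,\qquad c_N=4J\Big(1+\ln\frac{4N^2}{\delta}\Big)^2,$$

and the windows $I_i=[(i-1)\Delta,i\Delta)$.

Enclose $\mathcal U$ in a cube of side $\bar u$, and identify the product of $[0,T]$ and this cube affinely with $[0,1]^{m+1}$. For $l=1,\dots,J$, partition it into dyadic cubes of side $2^{-l}$. Let $\psi(t)$ be the vector, indexed by all these cubes, that equals one on the $J$ cubes containing $(t,u(t))$ and zero elsewhere. It has at most $2N$ entries and takes at most $N$ values.

**Definition 2.** The *balanced stack* consists of $(u_i,y_i)=(u(t_i),y(t_i))$, $i=1,\dots,N$, selected as follows. Maintain

$$w_k\triangleq\sum_{i\le k}\psi(t_i)-\frac1\Delta\int_0^{k\Delta}\psi(t)\,dt,\qquad w_0=0.$$

In window $I_k$, sample at two independent uniform times $t',t''$. Keep $t_k=t'$ with probability

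$$\frac12-\frac{w_{k-1}^\top(\psi(t')-\psi(t''))}{2c_N},\tag{7}$$

clipped to $[0,1]$, and keep $t_k=t''$ otherwise.

The rule favors the sample whose cubes are underrepresented. It is causal, does not use the model, and needs $O(N)$ variables. All probabilities below refer to these draws, with $x(0)$, $\theta$ and the signals $u,d$ on $[0,T]$ fixed. The draws will not affect the estimates before $T$, so observer-based feedback is allowed.

Let $\mathcal E_k$ be the event that $|w_j^\top\psi(t)|\le c_N/2$ for all $j<k$ and $t\in[0,T]$.

**Lemma 3.** Let $g$ be a deterministic vector. Let $R$ be a deterministic Borel function with $|R|\le\bar R$ and zero mean on each window. Put $Z_k=g^\top w_k+\sum_{i\le k}R(t_i)$. For $k\le N$ and $s>0$,

$$\Pr\Big(\mathcal E_k\cap\Big\{|Z_k|>(1+s)\sqrt{c_N\|g\|^2+4N\bar R^2}\Big\}\Big)\le2\mathrm e^{-s}.\tag{8}$$

Moreover, $\Pr(\mathcal E_N)\ge1-\delta/2$.

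*Proof.* Write $Q_k(g)=c_N\|g\|^2+4k\bar R^2$. We show by induction on $k$ that, for every $g$,

$$Q_k(g)\le1\quad\Longrightarrow\quad\mathbb E[1_{\mathcal E_k}\mathrm e^{Z_k}]\le\mathrm e^{Q_k(g)}.\tag{9}$$

The case $k=0$ is immediate. For $k\ge1$, let $\mathbb E_0$ denote the uniform average over $I_k$, and put $\psi_0=\psi-\mathbb E_0\psi$. At each level, $\psi_0$ is a difference of two probability vectors, so $\|\psi_0\|^2\le2J$.

The event $\mathcal E_k$ is determined by the first $k-1$ windows, and on it (7) is not clipped. On this event the conditional density of $t_k$ with respect to the uniform law is therefore $1-w_{k-1}^\top\psi_0(t)/c_N$.

Define the deterministic quantities

$$X=g^\top\psi_0+R,\qquad \mathbf b=\mathbb E_0[\psi_0(\mathrm e^X-1)],\qquad a=\mathbb E_0[X(\mathrm e^X-1)]\ge0.$$

Since $c_N\ge8J$ and $Q_k(g)\le1$, we have $|X|\le1$. Thus

$$\mathrm e^X-1-X\le X(\mathrm e^X-1),\qquad(\mathrm e^X-1)^2\le2X(\mathrm e^X-1).$$

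Because $\mathbb E_0X=0$ and $\mathbb E_0\psi_0=0$, on $\mathcal E_k$ we get

$$\mathbb E[\mathrm e^{X(t_k)}\mid\text{past}]=\mathbb E_0\mathrm e^X-\frac{w_{k-1}^\top\mathbf b}{c_N}\le\exp\Big(a-\frac{w_{k-1}^\top\mathbf b}{c_N}\Big).\tag{10}$$

Set $g'=g-\mathbf b/c_N$. The Cauchy–Schwarz and Young inequalities give $\|\mathbf b\|^2\le4Ja$ and $2\mathbb E_0[R(\mathrm e^X-1)]\le4\bar R^2+a/2$. Consequently,

$$\begin{aligned}c_N\|g'\|^2&=c_N\|g\|^2-2a+2\mathbb E_0[R(\mathrm e^X-1)]+\|\mathbf b\|^2/c_N\\&\le c_N\|g\|^2+4\bar R^2-a.\end{aligned}$$

Hence $Q_{k-1}(g')\le Q_k(g)-a\le1$. Now $Z_k=Z_{k-1}+X(t_k)$ and $\mathcal E_k\subset\mathcal E_{k-1}$. By (10) and the induction hypothesis for $g'$, the expectation in (9) is at most $\mathrm e^{a+Q_{k-1}(g')}\le\mathrm e^{Q_k(g)}$.

To obtain (8), scale $(g,R)$ so that $Q_N(g)=1$ and apply Markov's inequality to both signs. The case $Q_N(g)=0$ is trivial.

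Finally, take $R=0$, $g$ a value of $\psi$, and $s=\ln(4N^2/\delta)$. The threshold in (8) is then $c_N/2$. A union bound over the values of $\psi$ gives $\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le\delta/(2N)$. Summing over $k<N$ completes the proof. ∎

Let $\mathcal Z\subset\mathcal X\times\Omega_\theta$ be a product of $\Delta$-nets, with $|\mathcal Z|=O(N^{n+q})$. Set $\Sigma_N=4\bar v\sqrt N$ in general. For an input-Lipschitz plant, set instead

$$\Sigma_N=2\Lambda\sqrt{c_NJ+4}\;N^{\frac12-\frac1{m+1}},\qquad\Lambda=T\bar v(\ell+\|LC\|)+\sqrt m\,\bar u\ell_u.$$

Define

$$\varepsilon_N\triangleq\Delta\Big[2\bar v+\sqrt n\,\Sigma_N\Big(1+\ln\frac{4nN(|\mathcal Z|+1)}{\delta}\Big)\Big].$$

With constants independent of $N$, $\delta$ and the input signal,

$$\varepsilon_N=\begin{cases}O\big(N^{-1/2}\log(N/\delta)\big)&\text{in general},\\ O\big(N^{-\gamma_m}\log^3(N/\delta)\big)&\text{for input-Lipschitz plants}.\end{cases}\tag{11}$$

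**Lemma 4.** Fix $|\mathcal Z|+1$ deterministic pairs $(\zeta,\vartheta)$, where $\zeta$ is a $\bar v$-Lipschitz curve and $\vartheta\in\Omega_\theta$. For each pair put $G(t,v)=F(\zeta(t),v,\vartheta)+Ly(t)$, and define $W$ by

$$W(0)=0,\qquad\dot W(t)=G(t,u(t))-G(t_i,u_i)\quad(t\in I_i).$$

With probability at least $1-\delta$, all the pairs satisfy $\sup_{[0,T]}\|W\|\le\varepsilon_N$.

*Proof.* Consider one scalar component of $G$. Suppose $G(t,u(t))=\text{const}+g^\top\psi(t)+R_0(t)$, and let $R$ be $R_0$ minus its mean on each window. The corresponding component of $W(k\Delta)$ is then $-\Delta Z_k$. We claim that the decomposition can be chosen with $c_N\|g\|^2+4N\bar R^2\le\Sigma_N^2$.

In the general case, take $g=0$ and $\bar R=2\bar v$.

In the input-Lipschitz case, $G$ is $\Lambda$-Lipschitz for the maximum norm in the normalized coordinates. Extend it to the unit cube with the same constant by McShane's theorem. For each dyadic cube, let the entry of $g$ be the value of $G$ at its center minus the value at its parent's center. Entries at level $l$ have modulus at most $\Lambda2^{-l}$, so

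$$\|g\|^2\le\Lambda^2\sum_{l=1}^J2^{l(m-1)}\le\Lambda^2JN4^{-J}.$$

The sum $g^\top\psi$ telescopes, leaving $|R_0|\le\Lambda2^{-J-1}$. We may thus take $\bar R=\Lambda2^{-J}$. The claim follows from $2^{-J}\le2N^{-1/(m+1)}$.

Apply (8) with $s=\ln(4nN(|\mathcal Z|+1)/\delta)$ to every pair, component and $k$. Including the complement of $\mathcal E_N$, the total failure probability is at most $\delta$. Within a window, $W$ changes by at most $2\bar v\Delta$. ∎

We next define the tolerances

$$\eta_0=K\big(\|D\|\bar d_T+4\ell\varepsilon_N\big),\qquad\eta_N=23K\ell(1+\|C\|)(1+\|L\|)\eta_0.\tag{12}$$

Here $K=k_P\max\{1,1/\lambda\}$ if this choice gives $\eta_N<r_0$, and $K=(1+T)\mathrm e^{\ell T}$ otherwise. In both cases $\eta_N=O(\bar d_T+\varepsilon_N)$.

At time $T$, replay the stack for each $(\xi,\vartheta)\in\mathcal Z$:

$$\bar\zeta_0=\xi,\qquad\bar\zeta_i=\bar\zeta_{i-1}+\Delta\big[F(\bar\zeta_{i-1},u_i,\vartheta)+Ly_i\big].\tag{13}$$

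The pair is *accepted* if, for $i=1,\dots,N$,

$$\operatorname{dist}(\bar\zeta_i,\mathcal X)\le\eta_0,\qquad\|C\bar\zeta_i-y_i\|\le2\|C\|\eta_0.\tag{14}$$

**Lemma 5.** With probability at least $1-\delta$, some accepted pair has $\|\vartheta-\theta\|\le\Delta$, and the parameter of every accepted pair is $\eta_N$-consistent.

*Proof.* For each $(\xi,\vartheta)\in\mathcal Z$, let $\zeta_{\xi,\vartheta}$ solve $\dot\zeta=F(\zeta,u,\vartheta)+Ly$ from $\xi$. Choose $(\xi^*,\vartheta^*)\in\mathcal Z$ with components within $\Delta$ of $x(0)$ and $\theta$. We work on the event of Lemma 4 for the pairs $(\zeta_{\xi,\vartheta},\vartheta)$ and the additional pair $(x,\vartheta^*)$.

*Comparison estimate.* Let $(\zeta,\vartheta)$ be one of these pairs, and write $\dot\zeta=F(\zeta,u,\vartheta)+Ly+b_0$ with $\|b_0\|\le\bar b_0$. Let $\bar\zeta(t)$ linearly interpolate (13), started within $\Delta$ of $\zeta(0)$. Suppose that one of $\zeta,\bar\zeta$ stays within $\varrho$ of $\mathcal X$. We claim that

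$$\sup_{[0,T]}\|\zeta-\bar\zeta\|\le K\big[\bar b_0+3\ell(\varepsilon_N+\varrho)\big],\tag{15}$$

provided the right side is at most $\eta_N$.

Put $z=\zeta-W-\bar\zeta$ and $\bar b=\bar b_0+2\ell(\varepsilon_N+\varrho)$, so that $\|z(0)\|\le\bar b$. On $I_i$,

$$\begin{aligned}\dot z&=F(\zeta(t_i),u_i,\vartheta)-F(\bar\zeta_{i-1},u_i,\vartheta)+b_0\\&=F(\zeta(t),u_i,\vartheta)-F(\bar\zeta(t),u_i,\vartheta)+b_1,\end{aligned}$$

where $\|b_1\|\le\bar b_0+2\ell\bar v\Delta\le\bar b_0+\ell\varepsilon_N$. In particular $\|\dot z\|\le\ell\|z\|+\bar b$. For the second choice of $K$, Grönwall's inequality gives $\|z\|\le K\bar b$.

For the first choice, suppose $\zeta$ is the curve near $\mathcal X$, and let $x^*$ be a nearest point to it in $\mathcal X$. Replacing the arguments $(\zeta,\bar\zeta)$ by $(x^*,x^*-z)$ changes the difference of the two fields by at most $\ell(2\varrho+\varepsilon_N)$. The truncation is inactive at these points when $\|z\|\le r_0$. Since $K\bar b\le\eta_N<r_0$, Lemma 1 gives $\|z\|\le K\bar b$. If $\bar\zeta$ is the curve near $\mathcal X$, the same argument applies to $-z$ with the curves interchanged. Adding $\|W\|\le\varepsilon_N$ proves (15).

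*Acceptance.* Apply (15) to $(x,\vartheta^*)$ and the replay from $\xi^*$, with $\varrho=0$ and $\bar b_0=\|D\|\bar d_T+\ell\Delta$. It gives $\|x-\bar\zeta\|\le\eta_0$. Since $\bar v\Delta\le\eta_0/2$, the pair $(\xi^*,\vartheta^*)$ satisfies (14).

*Consistency.* For an accepted pair, throughout $[0,T]$ we have $\operatorname{dist}(\bar\zeta,\mathcal X)\le2\eta_0$ and $\|C\bar\zeta-y\|\le3\|C\|\eta_0$. Apply (15) to $\zeta=\zeta_{\xi,\vartheta}$ with $\bar b_0=0$ and $\varrho=2\eta_0$. Then $\|\zeta-\bar\zeta\|\le9K\ell\eta_0$, and so

$$\operatorname{dist}(\zeta,\mathcal X)\le11K\ell\eta_0,\qquad\|C\zeta-y\|\le12\|C\|K\ell\eta_0.$$

Finally, $\dot\zeta-f(\pi\zeta,u,\vartheta)=L(y-C\pi\zeta)$ and $\|\zeta-\pi\zeta\|\le\operatorname{dist}(\zeta,\mathcal X)$. This defect is therefore at most $23\|L\|\|C\|K\ell\eta_0$, and (6) holds with $\eta=\eta_N$. ∎

Let $\theta^\circ$ be the parameter of the first accepted pair, and define

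$$r_N\triangleq\Delta+\max_{\text{accepted}}\|\vartheta-\theta^\circ\|,\qquad\Omega_N\triangleq\{\vartheta:\|\vartheta-\theta^\circ\|\le r_N\}.$$

If no pair is accepted, take $\Omega_N=\Omega_\theta$. Set $\Omega(t)=\Omega_\theta$ before $T$ and $\Omega(t)=\Omega_N$ from $T$ on. The adaptive law is

$$\dot{\hat\theta}=\operatorname{Proj}_{\Omega(t)}(\hat\theta,\nu),\qquad\hat\theta(0)\in\Omega_\theta.\tag{16}$$

At time $T$, the estimate jumps to its nearest point in $\Omega_N$ for the metric $\Gamma^{-1}$, where $\Gamma\succ0$ is the adaptation gain. As in [1], the projection operator keeps $\hat\theta$ in $\Omega(t)$ and satisfies

$$\tilde\theta^\top\Gamma^{-1}\big[\operatorname{Proj}_{\Omega(t)}(\hat\theta,\nu)-\nu\big]\ge0\quad\text{whenever }\theta\in\Omega(t).\tag{17}$$

The direction $\nu$ may be zero. It may also be that of [1],

$$\nu=\Gamma\Psi(\hat x,u)^\top(y-C\hat x)+1_{\{t\ge T_F\}}k_c\Gamma\sum_j\mathcal G_j^\top(\mathcal Y_j-\mathcal G_j\hat\theta).\tag{18}$$

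Here $\Psi$ is a bounded design map, $k_c>0$, and the sum runs over windows stored by time $T_F$. On window $j$, $\mathcal G_j=\int C\Phi(\hat x,u)\,dt$, and $\mathcal Y_j$ is the increment of $y$ minus $\int Cf(\hat x,u,0)\,dt$.

## V. Stability Analysis

We first recall [1, Theorem 1], which concerns (18) with the fixed set $\Omega_\theta$. Let $V=e^\top Pe+\tilde\theta^\top\Gamma^{-1}\tilde\theta$. Its hypotheses are

$$\begin{gathered}\sum_j\mathcal G_j^\top\mathcal G_j\succeq\sigma_FI\succ0,\qquad\sup\|P\Phi-C^\top\Psi\|^2<a_ek_c\sigma_F,\\ \max\{V(T_F),c_s/\mu\}<\lambda_{\min}(P)r_e^2,\end{gathered}\tag{19}$$

where $c_s=a_d\bar d^2+(k_c/\sigma_F)(\chi_e\bar e_s^2+\chi_d\bar d_s^2)$. The numbers $\bar e_s,\bar d_s$ bound $\|e\|,\|d\|$ on the stored windows, and $\mu>0$, $\chi_e$, $\chi_d$ are the constants of [1]. The proof there establishes $\dot V\le-\mu V+c_s$ while $\|e\|\le r_e$, and concludes that

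$$V(t)\le\mathrm e^{-\mu(t-T_F)}V(T_F)+\frac{c_s}{\mu}\big(1-\mathrm e^{-\mu(t-T_F)}\big),\qquad t\ge T_F.\tag{20}$$

**Theorem 1.** Let Assumptions 1–3 hold, $N\ge2^{m+1}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, solutions of (4), (16) have the following properties.

(a) For all $t\ge T$,

$$\|\tilde\theta(t)\|\le2r_N\le4\,\omega(\eta_N)+2T/N.\tag{21}$$

The radius $r_N$ is computed from the stack, and $\eta_N=O(\bar d_T+\varepsilon_N)$ is given by (12).

(b) If $k_P\max\{\|e(T)\|,(2\bar\Phi r_N+\|D\|\bar d)/\lambda\}<r_e$, which is automatic when $r_e=\infty$, then for all $t\ge T$,

$$\|e(t)\|\le k_P\Big[\mathrm e^{-\lambda(t-T)}\|e(T)\|+\frac{2\bar\Phi r_N}{\lambda}+\int_T^t\mathrm e^{-\lambda(t-s)}\|Dd(s)\|\,ds\Big].\tag{22}$$

(c) If $\nu$ is given by (18), $T_F\le T$, and (19) holds, then (20) remains valid. In this case (22) holds without the condition in (b).

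*Proof.* Work on the event of Lemma 5. An accepted parameter lies within $\Delta$ of $\theta$, so $\theta\in\Omega_N$. All accepted parameters lie within $\omega(\eta_N)$ of $\theta$, so $r_N\le2\omega(\eta_N)+\Delta$. Since $\hat\theta(t)\in\Omega_N$, this proves (a).

For (b), apply Lemma 1 to (5) with $b=\Phi(\hat x,u)\tilde\theta+Dd$. By (a), $\|b\|\le2\bar\Phi r_N+\|Dd\|$ whenever $\|e\|\le r_e$.

For (c), note that $\theta\in\Omega(t)$ at all times. The derivation of $\dot V\le-\mu V+c_s$ in [1] uses the projection only through (17), so it holds on both sides of $T$. At $T$, projection onto a convex set containing $\theta$ cannot increase $\tilde\theta^\top\Gamma^{-1}\tilde\theta$. Hence (20) holds while $\|e\|\le r_e$, and the last condition in (19) prevents $\|e\|$ from reaching $r_e$. The differential inequality in the proof of Lemma 1 then holds for all $t\ge T$ and gives (22). ∎

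**Corollary 1.** In Theorem 1, let $\bar d_T=0$.

(a) For fixed $\delta$, the right side of (21) tends to $4\omega(0)$ as $N\to\infty$. This limit is zero if and only if the complete record determines $\theta$.

(b) If the record is Lipschitz-identifiable, then with probability at least $1-\delta$,

$$\sup_{t\ge T}\|\tilde\theta(t)\|=\begin{cases}O\big(N^{-1/2}\log(N/\delta)\big)&\text{in general},\\ O\big(N^{-\gamma_m}\log^3(N/\delta)\big)&\text{for input-Lipschitz plants}.\end{cases}$$

The constants depend on the record only through $\kappa$. If also $d(t)\to0$ and the condition of Theorem 1(b) or (c) holds, the same rates bound $\limsup_{t\to\infty}\|e(t)\|$.

*Proof.* Combine (11), (12) and (21) with Lemma 2(a) for the first part, and with $\omega(\eta)\le\kappa\eta$ for the second. The state bound follows from (22). ∎

**Remark 2.** The bound (21) involves neither $\bar e_s$ nor the disturbance signal after $T$, and it does not require (19). Its price is $O(N^{n+q})$ replays of (13). These can be run one at a time with $O(N)$ variables. If they finish at $T'>T$, Theorem 1 holds with the switch of projection set, and the starting time in (21)–(22), moved to $T'$.

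## VI. Worst-Case Example and Discussion

We now show that the dependence on memory cannot be removed. An observer has *$S$ bits at time $t_0$* if its later estimates are functions of three things: an $S$-bit word computed from the data up to $t_0$, the data after $t_0$, and a random seed independent of the experiment. The word may depend on the seed, and computation is unrestricted.

An observer has *continuous memory of dimension $S$ at $t_0$* if it is deterministic and the word is replaced by a point of $\mathbb R^S$ that, for a fixed output, is continuous in $u\in L^1[0,t_0]$. This includes every forward complete observer of order $S$ with a locally Lipschitz right-hand side.

**Theorem 2.** For every $m\ge1$, there are an input-Lipschitz plant (1) with $n=2m+7$, $q=1$ and $d=0$, a family $\mathcal F$ of experiments $(x(0),\theta,u)$ with piecewise constant inputs, and constants $\kappa,c>0$ with the following properties.

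(a) Assumptions 1–3 hold with $r_e=\infty$. One design of the observer of [1] satisfies (19) with $T_F=3$ on all of $\mathcal F$. Every record on $[0,3]$ satisfies $\omega(\eta)\le\kappa\eta$.

(b) Every observer with $S\ge1$ bits, or with continuous memory of dimension $S$, at time $2$ satisfies

$$\sup_{\mathcal F}\limsup_{t\to\infty}\big(\mathbb E|\tilde\theta(t)|^2\big)^{1/2}\ge cS^{-\gamma_m}.\tag{23}$$

The same bound holds with $\|e(t)\|$ in place of $|\tilde\theta(t)|$.

*Proof.* The plant will accumulate one of many functionals of the input in a hidden state. The output reveals which functional it was only after the input has ended.

*Step 1: a Lipschitz kernel.* For each $h=2^{-l}$, $l\ge1$, let $M=h^{-(m+1)}$. Let $H$ be the Sylvester–Hadamard matrix of order $M$, so $H_{ji}=\pm1$ and $H^\top H=MI$. Label its rows by the points $a_j\in\{h\}\times\{h,2h,\dots,1\}^{m+1}$. Label its columns by the pairs $(T_i,v_i)$, where $v_i\in\{h,2h,\dots,1\}^m$ and $T_i$ is one of the intervals $[1+kh,\,1+kh+h/2]$, $0\le k<1/h$.

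For all scales $h$ simultaneously, prescribe

$$\mathcal K(t,\pm v_i,a_j)=\pm hH_{ji}\quad(t\in T_i),\qquad\mathcal K(t,0,a)=0\quad\text{for all }t,a.$$

Take two points with different prescribed values, and let $h$ be the larger modulus of those values. The values differ by at most $2h$. The points differ by at least $h/2$ in some coordinate; for different scales, this is the first coordinate of $a$. Thus the prescription is $4$-Lipschitz. McShane's theorem and clipping extend it to a $4$-Lipschitz function with $|\mathcal K|\le1$.

*Step 2: the plant.* The state is $(x_s,x_a,x_b,y_a,y_b)$, where $x_a,y_a\in\mathbb R^{m+2}$ and the other components are scalars. The output is $(x_s,y_a,y_b)$.

Let $\bar s$ be $x_s$ clipped to $[\mathrm e^{-3},1]$, and put $\mathsf t=-\ln\bar s$. Let $\chi_0,\chi_1,\chi_2$ be $1-\mathsf t$, $\mathsf t-1$, $\mathsf t-2$, each clipped to $[0,1]$. Let $\operatorname{sat}$ clip each coordinate to $[-1,1]$. Define

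$$\begin{aligned}\dot x_s&=-x_s,\qquad\dot x_a=-x_a,\\ \dot x_b&=-x_b+\epsilon\big[\bar s\,\mathcal K(\mathsf t,u,\operatorname{sat}(x_a)/\bar s)+\chi_1\theta\big],\\ \dot y_a&=-y_a+\epsilon\chi_2\operatorname{sat}(x_a),\\ \dot y_b&=-y_b+\epsilon\big[(\chi_0+\chi_2)\operatorname{sat}(x_b)-\epsilon\chi_2\theta\big].\end{aligned}\tag{24}$$

This has the form (1) with $A=-I$, $B=0$ and $D=0$. The maps $\phi,\Phi$ are bounded and globally Lipschitz, with constants $O(\epsilon)$. Fix $\epsilon\in(0,1/2]$ so that both constants are at most $1/4$.

Take $\mathcal U=[-1,1]^m$, $\bar\theta=1$ and $\mathcal X=[-1,1]^n$, which is invariant. Assumption 2 holds globally with $\rho=\ell_\Phi=1/4$, $\alpha=1/16$ and $\beta=0$. Choose $P=I$, $Y=0$, $a_e=a_d=1$, $\tau_1=0$ and $\tau_2=\tau_3=4$. Then $\Xi=-I/2$, and (2) follows by a Schur complement.

All experiments will have $x_s(0)=1$, so that $\mathsf t=\min\{t,3\}$. With $\hat x_s(0)=1$, the single window $[2,3]$ gives $\mathcal G^\top\mathcal G=\epsilon^4/4$. Hence (19) holds with $\Psi=0$ and a sufficiently large $k_c$.

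*Step 3: identifiability.* Let $u$ vanish outside $[1,2]$, let $x(0)\in\mathcal X$ with $x_s(0)=1$, and put $c_0=\mathrm e^2-\mathrm e$. Variation of constants gives, for $t\ge2$,

$$x_b(t)-\epsilon\theta=\mathrm e^{-t}Z,\qquad Z\triangleq x_b(0)+\epsilon\Big[\int_1^2\mathcal K(s,u(s),x_a(0))\,ds-c_0\theta\Big].\tag{25}$$

It also gives

$$\begin{aligned}\mathrm e\,y_b(1)-y_b(0)&=\epsilon x_b(0)/2,\\ \mathrm e^3y_a(3)-\mathrm e^2y_a(2)&=\epsilon x_a(0)/2,\\ \mathrm e^3y_b(3)-\mathrm e^2y_b(2)&=\epsilon Z/2.\end{aligned}$$

Thus $\theta$ is a Lipschitz function of $y(0),y(1),y(2),y(3)$, with a constant independent of $u$.

Now let $(\zeta,\vartheta)$ satisfy (6). Project $\zeta(0)$ onto $\mathcal X$ and reset its first coordinate to $1$; this moves it by at most $2\eta$. By Grönwall's inequality, the exact solution from that point with parameter $\vartheta$ has output within $O(\eta)$ of $y$. Therefore $|\vartheta-\theta|\le\kappa\eta$, with $\kappa$ independent of the experiment.

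*Step 4: the experiments.* Fix $h$. Divide each time interval equally among the $h^{-m}$ column labels that share it, so that each label has a slot of length $1/(2M)$. Given $\sigma\in[-1,1]^M$, let $u_\sigma=v_i$ on the first fraction $(1+\sigma_i)/2$ of slot $i$, and $u_\sigma=-v_i$ on the rest of it. Set $u_\sigma=0$ outside the slots.

Experiment $(\sigma,j)$ uses this input together with

$$x(0)=(1,a_j,0,0,0),\qquad\theta_{\sigma,j}=\frac{h}{2c_0M}(H\sigma)_j\in[-1,1].$$

Let $\mathcal F$ contain these experiments for all $h,\sigma,j$. Steps 2 and 3 prove (a).

The integral in (25) equals $h(H\sigma)_j/(2M)$, so $Z=0$. It follows that $y_b\equiv0$, that $y_a=0$ on $[0,2]$, and that $x_b=\epsilon\theta$ for $t\ge2$. For fixed $h$, the data up to time $2$ therefore depend only on $\sigma$, and the later data depend only on $j$.

Given $S$, choose the largest $h$ with $M\ge8(S+1)$. Then $M\le2^{m+4}(S+1)$ and $h^2/M=M^{-2\gamma_m}$.

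*Step 5: finitely many bits.* Draw $\sigma\in\{\pm1\}^M$ and $j$ independently and uniformly. Fix the seed and a time $t>2$. The vector of estimates $(\hat\theta_j)_{j\le M}$ is a function of the stored word. Write it as $hH\hat\sigma/(2c_0M)$, where $\hat\sigma\in\mathbb R^M$ takes at most $2^S$ values. Then

$$\frac1M\sum_j|\theta_{\sigma,j}-\hat\theta_j|^2=\Big(\frac{h}{2c_0M}\Big)^2\|\sigma-\hat\sigma\|^2.$$

For a fixed $\hat\sigma$, the quantity $\|\sigma-\hat\sigma\|^2$ is at least the number of sign disagreements, with zero counted as positive. By Hoeffding's inequality, this number is at most $M/4$ with probability at most $\mathrm e^{-M/8}$. Since $2^S\mathrm e^{-M/8}\le1/2$, a union bound gives $\mathbb E\|\sigma-\hat\sigma\|^2\ge M/8$.

After averaging over the seed, the mean squared error over these experiments is at least $M^{-2\gamma_m}/(32c_0^2)$ at every $t>2$. There are finitely many of them, so one satisfies this bound along a sequence of times tending to infinity. This proves (23).

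*Step 6: continuous memory.* Let $U$ be an $M\times(S+1)$ Vandermonde matrix with distinct nodes. Any $S+1$ of its rows are independent. After multiplying $U$ by a large constant, at most $S$ entries of $Uz$ have modulus below $1$, for every unit vector $z$.

The map $\sigma(z)=\operatorname{sat}(Uz)$ is odd and continuous on the unit sphere of $\mathbb R^{S+1}$, and $\|\sigma(z)\|^2\ge M-S\ge M/2$. The map $\sigma\mapsto u_\sigma$ is continuous into $L^1$, and the output on $[0,2]$ is the same in all experiments. By the Borsuk–Ulam theorem, some $\sigma=\sigma(z)$ and $-\sigma$ produce the same memory.

Since $\|H\sigma\|^2=M\|\sigma\|^2$, some $j$ has $(H\sigma)_j^2\ge M/2$. Experiments $(\sigma,j)$ and $(-\sigma,j)$ have opposite parameters and identical estimates after time $2$. At each such time, one of the two squared errors is at least $M^{-2\gamma_m}/(8c_0^2)$. This proves (23).

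Finally, $x_b=\epsilon\theta$ after time $2$. Applying Steps 5 and 6 to the estimate $\hat x_b/\epsilon$ gives the bound for the state error. ∎

**Corollary 2.** Over observers with $S$ bits at time $2$, the infimum of the left side of (23) is $S^{-\gamma_m}$, up to constants and a power of $\log S$. The same holds for the state error.

*Proof.* The lower bound is Theorem 2. For the upper bound, use Section IV with $T=3$, $N$ a multiple of $3$, $\delta=N^{-2}$ and $\nu=0$. Start (4) at time $3$ from a fixed state.

Round each stored sample to accuracy $\Delta$, keeping $u_i\in\mathcal U$. This adds $O(\Delta)$ to $b_1$ in Lemma 5 and to the output discrepancy in (14). Since $\Delta\le\varepsilon_N$, it only requires larger constants in the tolerances.

Round each entry of $w_k$ to accuracy $\delta/N^2$ after every window. As long as the selections agree with those of the exact rule, the accumulated error per entry is at most $\delta/N$. Each probability (7) then changes by at most $\delta/N$. The two rules can thus be coupled to agree throughout, except with probability $\delta$.

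The entries of $w_k$ are $O(N)$, so the memory at each window boundary, including time $2$, is $O(N\log N)$ bits. Corollary 1 applies outside an event of probability $2N^{-2}$. On that event the errors are bounded uniformly in $N$, so it contributes $O(N^{-2})$ to the mean square. Since $\gamma_m\le1$, taking $N$ of order $S/\log S$ proves the claim. ∎

Because $\gamma_m\downarrow1/2$, no exponent above $1/2$ is attainable with finitely many bits on all plants covered by Corollary 1(b). The lower bound uses rapidly switching inputs and a nonsmooth nonlinearity, both of which are admitted in [1]. It does not exclude faster rates, or exact convergence, on smoother or more structured subclasses.

## VII. Conclusion

For OSL-QIB systems on compact operating regions, replaying a balanced stack removes the recording-time state error from the ultimate bound, with high probability. For input-Lipschitz plants with disturbance-free, Lipschitz-identifiable records, the remaining error decreases with memory at the exponent $1/2+1/(m+1)$, up to logarithms. This exponent is optimal in the worst case among finite-bit observers. Reducing the cost of the grid search remains open.
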